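# Shape Invariance as a Substitute for the Instrument and the Centering Assumption in Engel Curves with Nonclassical Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric corrections for nonclassical measurement error usually require an instrument and a known measure of location at which the error is centered. We show that, in a system of Engel curves, shape invariance across three household types can do the work of both. We assume that the distribution of budget shares is shape invariant, and that reported total expenditure depends on the household only through true expenditure. We also require full support, completeness, ordinary smoothness of either the report or the shares, and smooth densities of true log expenditure that satisfy a separation condition. The ratios of the log equivalence scales are then identified. If one ratio is irrational, the entire model is identified up to an affine change of true log expenditure. The proof replaces the usual eigenvalue decomposition by a commutator of weighted shift operators. Without separation the scales can be unidentified even under classical error. The assumptions leave room for endogenous expenditure, so an instrument, when there is one, can be kept for that purpose.

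*Key Words:* Engel curves, equivalence scales, shape invariance, nonclassical measurement error, nonparametric identification, endogeneity

## 1 Introduction

Consider the shape-invariant system of Engel curves

$$Y=h(T-\theta_D)+c_D+U. \tag{1}$$

Here $Y$ is a vector of budget shares, $T$ is true log total expenditure, $D$ is a household type, $\theta_D$ is its log equivalence scale, and $c_D$ is a vector of intercepts. Shape invariance follows from base independence of equivalence scales (Lewbel (1989), Blackorby and Donaldson (1993)). With error-free data, the model has been studied by Blundell, Duncan, and Pendakur (1998), Pendakur (1999), and Blundell, Chen, and Kristensen (2007). In surveys, $T$ is replaced by a report $W$.

Song (2011) estimates Engel curves when the error in $W$ is nonclassical. Following Hu and Schennach (2008), he recovers the latent distributions with an instrument and a centering assumption: a known functional of the distribution of $W$ given $T=t$, such as its mean, median or mode, must equal $t$. His application uses one household type. He lists model (1) as an extension, to be handled in the second stage of his procedure once the error has been removed.

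This paper asks whether the order can be reversed. Does shape invariance itself reveal the measurement error? Household type cannot serve as an instrument, since it enters the Engel curve. But it enters in a rigid way: the shares respond to $T-\theta_D$, whereas the report responds to $T$.

Our main contribution is to show that this difference suffices when there are three types. We assume that shape invariance holds in distribution and that the reporting error is nondifferential and common to all types. Under the support, completeness, smoothness and separation conditions of Sections 2 and 3, we prove the following.

1. With no instrument and no centering, the log equivalence scales are identified up to a common factor.
2. If two of them have an irrational ratio, the distributions of the shares, the report and true expenditure are identified up to an affine change of $T$. The bias of the report, as a function of true expenditure, can therefore be learned up to two constants.
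3. If all ratios are rational, a periodic relabeling of $T$ is also possible. Among structures that satisfy the separation condition, nothing else is. Adding a centering assumption then gives point identification, still with no instrument.

The argument is algebraic. In Hu and Schennach (2008), the observed operators combine into one that is similar to a multiplication operator, whose eigenfunctions are the error densities. Here they combine into operators similar to weighted shifts. Two such shifts need not commute, and their commutator is a multiplication operator. The commutator distinguishes the values of the latent variable, and the shifts then measure the distances between them.

The closest earlier result that we know is that of Carroll, Chen, and Hu (2010), who avoid instruments by using two samples and a discrete covariate. They cancel unknown operators around a closed loop of four cells, an idea also used by Hu and Shum (2012), and our commutator is a loop of this kind. Their loop needs each outcome distribution to be observed in two samples, and they need centering. We use one sample, in which no two types need share an outcome distribution.

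Other results without side information restrict the errors. Schennach and Hu (2013) assume classical measurement error. Chen, Hu, and Lewbel (2009) treat a discrete regressor with an independent regression error. Ben-Moshe, D'Haultfœuille, and Lewbel (2017) exploit covariates in additive and polynomial models with independent measurement errors. Evdokimov and Zeleneev (2024) allow biased reports, but use an instrument, a small-error approximation, and outside information to recover the scale of the latent variable. The last step of our argument, in which dense orbits remove a periodic ambiguity, is familiar from duration models (Ridder (1990), Abbring and Ridder (2015)) and triangular models (D'Haultfœuille and Février (2015)).

Section 2 sets out the model, and Section 3 contains the identification results. Section 4 treats endogeneity, Section 5 gives a consistent estimator, and Section 6 concludes. Proofs are collected in the Mathematical Appendix.

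## 2 The Model

Let $D\in\{0,1,\dots,J\}$, with each value having positive probability. Let $Y$ be a bounded random vector, and let $T$ and $W$ be scalar. Only $(Y,W,D)$ is observed. In Song's notation, $(Y,T,W,D)$ is $(Y_1,Y_2,Y_2^*,X_1)$.

Write $C_b$ for the bounded continuous functions on the relevant Euclidean space, and $\mathcal D$ for the infinitely differentiable functions on $\mathbb R$ with compact support. For a Markov kernel $G$, put $(Gb)(t)\equiv\int b(u)\,G(du\mid t)$.

**Assumption 2.1** There are kernels $F,K$ and constants $\theta_d,c_d$, with $\theta_0=0$ and $c_0=0$, such that, given $T=t$ and $D=d$: (i) $Y$ and $W$ are independent; (ii) $Y-c_d$ has distribution $F(\cdot\mid t-\theta_d)$; (iii) $W$ has distribution $K(\cdot\mid t)$.

**Assumption 2.2** (i) Given $D=d$, $T$ has a continuous and strictly positive density $f_d$ on $\mathbb R$. (ii) $Fa$ and $Kb$ are continuous for all $a,b\in C_b$.

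**Assumption 2.3** For $G=F$ and $G=K$: if $g\in L^1(\mathbb R)$ and $\int (Gb)\,g\,dt=0$ for all $b\in C_b$, then $g=0$ almost everywhere.

Assumption 2.1(i) says that the error is nondifferential. Assumption 2.1(ii) strengthens shape invariance from the mean to the distribution. It holds in (1) if $U$ is independent of $D$ given equivalent expenditure $T-\theta_D$. The shares may be heteroskedastic and nonseparable in tastes, and $U$ may depend on $T$.

Assumption 2.1(iii) excludes the type from the reporting equation, which Song (2011) does not require. Without centering, some such restriction is unavoidable, because otherwise one could shift $T$ separately for each type and obtain any scales. Assumption 2.3 is a completeness condition, like the one-to-one condition in Song's Assumption 3.3.

A *structure* is a collection $\mathcal S=(\theta,c,F,K,f_0,\dots,f_J)$ that satisfies Assumptions 2.1–2.3, where $\theta\equiv(\theta_1,\dots,\theta_J)$. Two structures are *observationally equivalent* if they give the same distribution of $(Y,W)$ for every type. Define the weighted shifts

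$$(B_dv)(t)\equiv\frac{f_d(t+\theta_d)}{f_0(t)}\,v(t+\theta_d),$$

so that $B_0$ is the identity. A change of variables gives

$$E[a(Y-c_d)\,b(W)\mid D=d]=\int (Fa)\,(B_dKb)\,f_0\,dt. \tag{2}$$

**Definition 2.1** The structure $\tilde{\mathcal S}$ is a *relabeling* of $\mathcal S$ by a homeomorphism $\psi:\mathbb R\to\mathbb R$ if $\tilde c=c$ and, for all $t$ and $d$,

$$\psi(t+\tilde\theta_d)=\psi(t)+\theta_d,\qquad \tilde F(\cdot\mid t)=F(\cdot\mid\psi(t)),\qquad \tilde K(\cdot\mid t)=K(\cdot\mid\psi(t)),$$

and $\psi$ carries the density $\tilde f_d$ to $f_d$.

A relabeling is observationally equivalent to the original structure, and every nonconstant affine $\psi$ defines one. Identification up to an affine map is thus the most that the model can deliver.

## 3 Identification of Distributions and Equivalence Scales

### 3.1 Main Result

Two further assumptions are imposed on the true structure. We call a kernel $G$ *ordinary smooth* if every $v\in\mathcal D$ equals $Gb$ for some $b\in C_b$. In words, every test function of the latent variable has a bounded continuous unbiased estimator. The function $b$ is a bridge function of the kind used in proximal inference (Miao, Geng, and Tchetgen Tchetgen (2018)).

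**Assumption 3.1** (i) Each $f_d$ is infinitely differentiable. (ii) At least one of $K$ and $F$ is ordinary smooth.

For an example, let $W=m(\mu(T)+\varepsilon)$. Here $m$ is continuous and strictly increasing, $\mu$ is infinitely differentiable with positive derivative, and $\varepsilon$ is independent noise whose characteristic function satisfies $|\phi_\varepsilon(\xi)|\ge C(1+|\xi|)^{-\beta}$ for some $C,\beta>0$. Laplace and gamma noise qualify. Given $v\in\mathcal D$, extend $w\equiv v\circ\mu^{-1}$ by zero and put

$$b_0(u)=\frac1{2\pi}\int e^{i\xi u}\,\frac{\hat w(\xi)}{\phi_\varepsilon(\xi)}\,d\xi,\qquad \hat w(\xi)=\int e^{-i\xi u}w(u)\,du.$$

Then $b=b_0\circ m^{-1}$, extended by zero, belongs to $C_b$ and satisfies $Kb=v$. These reports can be biased, skewed and heteroskedastic. If instead one budget share has this form, then $F$ is ordinary smooth, and the reporting error may be normal or anything else that satisfies Assumptions 2.2 and 2.3.

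The second assumption concerns the latent densities. Direct calculation gives

$$B_iB_jB_i^{-1}B_j^{-1}v=\kappa_{ij}\,v, \tag{3}$$

where

$$\kappa_{ij}(t)\equiv\frac{f_i(t+\theta_i)\;f_j(t+\theta_i+\theta_j)\;f_0(t+\theta_j)}{f_j(t+\theta_j)\;f_i(t+\theta_i+\theta_j)\;f_0(t+\theta_i)}. \tag{4}$$

The six points in (4) form a closed path. Each step changes the type, holding fixed alternately true expenditure and equivalent expenditure.

Let $\Gamma\equiv\{n\cdot\theta:n\in\mathbb Z^J\}$. If some ratio $\theta_i/\theta_j$ is irrational, this group is dense in $\mathbb R$. Otherwise it equals $q\mathbb Z$ for some $q\ge0$.

**Assumption 3.2** (Separation) (i) For any $t\ne t'$, there are $i,j$ and $g\in\Gamma$ with $\kappa_{ij}(t+g)\neq\kappa_{ij}(t'+g)$. (ii) For any $t$, there are $i,j$ and $g\in\Gamma$ with $\kappa_{ij}'(t+g)\ne0$.

This requires at least three types and $\theta\neq0$, since otherwise every $\kappa_{ij}$ equals one. The next lemma gives conditions that are easy to check.

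**Lemma 3.1** *Under Assumption 3.1(i), Assumption 3.2 holds in each of the following cases:*

*(i) $\Gamma$ is dense and some $\kappa_{ij}$ is neither constant nor periodic;*

*(ii) some $\kappa'_{ij}$ never vanishes;*

*(iii) each $f_d$ is normal with variance $\sigma_d^2$, and the points $(\theta_d,\sigma_d^{-2})$, $d=0,\dots,J$, are not collinear.*

We can now state the main result.

**Theorem 3.1** *Let the structure $\mathcal S$ satisfy Assumptions 3.1 and 3.2, and let $\tilde{\mathcal S}$ be any observationally equivalent structure.*

*(i) We have $\tilde c=c$ and $\theta=\lambda\tilde\theta$ for some $\lambda\ne0$.*

*(ii) If $\Gamma$ is dense, then $\tilde{\mathcal S}$ is a relabeling of $\mathcal S$ by an affine map.*

*(iii) If $\Gamma=q\mathbb Z$ with $q>0$, and $\tilde{\mathcal S}$ satisfies Assumption 3.2(i), then $\tilde{\mathcal S}$ is a relabeling of $\mathcal S$ by a map $\psi$ with*

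$$|\psi(t)-\psi(0)-\lambda t|<q\quad\text{for all }t.$$

*Conversely, every $C^\infty$ diffeomorphism with $\psi(t+q)=\psi(t)+q$ yields a relabeling that satisfies Assumptions 3.1 and 3.2.*

In parts (i) and (ii), the competing structure need not satisfy Assumption 3.1 or 3.2. Part (i) identifies quantities such as $(\theta_2-\theta_1)/\theta_1$, the log cost of a second child relative to that of the first.

The condition in part (ii) holds for familiar scales. Under the modified OECD scale, couples with zero, one and two children have $\theta_1=\log(6/5)$ and $\theta_2=\log(7/5)$, whose ratio is irrational. Part (iii) shows that the condition is necessary, but also that little is lost near it. With three types and $\theta_2/\theta_1=k/l$ in lowest terms, $l>0$, true log expenditure is recovered up to an affine map and an error below $|\theta_1|/l$.

Boundedness of $Y$ is used only to identify $c$. When $c$ is known to be zero, the theorem therefore applies to any outcome whose distribution depends on a mismeasured regressor and a discrete covariate through the index $T-\theta_D$.

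### 3.2 Fixing the Units

**Corollary 3.1** *Let $\mathcal S$ satisfy Assumptions 3.1 and 3.2. It is point identified within each of the following classes, provided that it belongs to the class.*

*(i) The structures that satisfy Assumption 3.2(i) and $M[K(\cdot\mid t)]=t$ for all $t$, where $M$ is a known functional.*

*(ii) When $\Gamma$ is dense, the structures in which $E[T\mid D=d]$ takes known and different values for two given types.*

Part (i) keeps the usual centering and dispenses with the instrument. Part (ii) dispenses with both, and replaces a restriction at every value of $T$ by two scalar restrictions. It applies, for instance, if the log report is correct on average within each of two types whose average reports differ.

### 3.3 The Need for Separation

**Proposition 3.1** *For any $J\ge1$ and any $\theta,\tilde\theta\in\mathbb R^J$, there are observationally equivalent structures with these log scales. In both, the measurement error is classical and symmetric about zero. The first satisfies Assumption 3.1.*

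Theorem 3.1 is thus false without Assumption 3.2, even if centering is added. In particular, the other assumptions do not suffice with two types. The example has normal log expenditure with a common variance, and it is a relative of the normal exception in Reiersøl (1950).

## 4 Endogenous Expenditure

Let $X$ be an instrument, such as earnings, and suppose that $E[U\mid X,D]=0$. To recover the latent distributions, Song (2011, Assumption 3.2(i)) also excludes $X$ from the distribution of $Y$ given $(T,D)$. Then

$$0=E[U\mid X,D]=E\big[E(U\mid T,D)\mid X,D\big].$$

If $X$ is complete for $T$ within each type, this forces $E[U\mid T,D]=0$, so that true expenditure is exogenous. DiTraglia and García-Jimeno (2019) make the corresponding point for a binary regressor. Theorem 3.1 does not use the instrument, so we do not need this exclusion.

**Assumption 4.1** (i) $W$ is independent of $(Y,X,D)$ given $T$. (ii) $E[Y-h(T-\theta_D)-\gamma_D\mid X,D]=0$ for a bounded measurable $h$ and constants $\gamma_d$ with $\gamma_0=0$. (iii) If $\delta$ is bounded and $E[\delta(T)\mid X,D=0]=0$, then $\delta=0$ almost everywhere.

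**Theorem 4.1** *Suppose that $(Y,W,X,D)$ is observed, that Assumptions 2.1–2.3, 3.1, 3.2 and 4.1 hold, and that $\Gamma$ is dense. Among models satisfying Assumptions 2.1–2.3 and 4.1, the distribution of $(Y,X,D,T)$ and the parameters $(h,\theta,\gamma)$ are identified up to an affine change of $T$. Within either class of Corollary 3.1 they are point identified, and for the first class $\Gamma$ need not be dense.*

Assumption 2.1(ii) does restrict the form of endogeneity: up to intercepts, tastes must depend on equivalent expenditure in the same way for all types. It does not rule endogeneity out, as the following example shows.

Given $D=d$, let $X$ and $V$ be independent $N(0,\sigma_d^2/2)$ variables, and put $S=X+V$ and $T=S+\theta_d$. Let $\eta\in\{-1,1\}$ satisfy $E[\eta\mid X,V,D=d]=\epsilon e^{\sigma_d^2/8}\sin V$ for a small $\epsilon>0$. With $\Phi$ the standard normal distribution function, set

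$$Y=h(S)+U,\qquad h(s)=\tfrac12+\tfrac1{10}\Phi(s),\qquad U=\tfrac15(\eta+\zeta),\qquad W=T+\varepsilon,$$

where $\zeta$ is uniform on $[-1,1]$, $\varepsilon$ is Laplace, and both are independent of everything else.

Here $E[U\mid X,D]=0$. Given $S$ and $D=d$, the variable $V$ is $N(S/2,\sigma_d^2/4)$, so $E[\eta\mid S,D]=\epsilon\sin(S/2)$. Hence expenditure is endogenous, yet the distribution of $Y$ given $S$ is the same for all types. The kernel $F$ is complete because convolution with a uniform distribution is injective on finite measures and $h(S)+\eta/5$ determines $S$. All assumptions of Theorem 4.1 hold if the variances satisfy Lemma 3.1(iii) and some ratio of the log scales is irrational.

## 5 Consistency

Suppose that $\theta_1\ne0$, and choose units in which $\theta_1=1$ and $f_0$ has median zero. Say that normalized structures converge if $(\theta,c)$ converges, each $f_d$ converges in $L^1$, and $Fa$ and $Kb$ converge locally uniformly for all bounded Lipschitz $a$ and $b$.

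**Assumption 5.1** (i) The data are i.i.d. (ii) The true structure $\mathcal S$ belongs to a sequentially compact set $\mathcal B$ of normalized structures. (iii) The sieves $\mathcal B_n\subset\mathcal B$ contain elements $\mathcal S_n\to\mathcal S$.

Let $P_d^{\mathcal S}$ be the distribution of $(Y,W)$ given $D=d$ under $\mathcal S$, and let $\hat P_d$ be its empirical counterpart. Let $\hat{\mathcal S}_n$ minimize $\sum_d\pi(P_d^{\mathcal S'},\hat P_d)$ over $\mathcal S'\in\mathcal B_n$ to within $1/n$, where $\pi$ is the Prokhorov metric.

**Theorem 5.1** *If $\mathcal S$ satisfies Assumptions 3.1 and 3.2, and Assumption 5.1 holds, then $(\hat\theta_n,\hat c_n)\to(\theta,c)$ almost surely. If $\Gamma$ is dense, then $\hat{\mathcal S}_n\to\mathcal S$ almost surely.*

The compactness argument is the standard one (Newey and Powell (2003)). The sieves need not impose ordinary smoothness, separation or irrationality.

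## 6 Summary and Concluding Remarks

Under the conditions above, three household types identify relative log equivalence scales from a single report of expenditure whose bias is unknown. When a ratio of the log scales is irrational, they identify the whole model up to the origin and unit of log expenditure. The price is that shape invariance must hold in distribution and that the reporting error must be common to the types.

We have not treated the case in which neither kernel is ordinary smooth, as when both errors are normal, or the case of bounded expenditure. Nor have we derived convergence rates.

## A Mathematical Appendix

**Proof of Lemma 3.1** (i) If $\kappa_{ij}(t+g)=\kappa_{ij}(t'+g)$ for all $g\in\Gamma$, continuity extends the equality to all real $g$. Then $t-t'$ is a period, so $t=t'$. If $\kappa_{ij}'$ vanishes on $t+\Gamma$, it vanishes everywhere, which is excluded.

(ii) The function $\kappa_{ij}$ is strictly monotone, so we may take $g=0$.

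(iii) With $p_d=\sigma_d^{-2}$, differentiating (4) gives

$$(\log\kappa_{ij})'=(p_i-p_0)\theta_j-(p_j-p_0)\theta_i.$$

This constant is nonzero for some $i,j$ when the points are not collinear, and (ii) applies. $\square$

In Lemmas A.1–A.4, $\mathcal S$ and $\tilde{\mathcal S}$ are as in Theorem 3.1, and a tilde marks the objects of $\tilde{\mathcal S}$.

**Lemma A.1** *We have $\tilde c=c$.*

**Proof of Lemma A.1** Given $D=d$, the vector $Y-c_d$ has distribution $\int F(\cdot\mid s)f_d(s+\theta_d)\,ds$. Since $f_d>0$, a set is null under this distribution exactly when it is $F(\cdot\mid s)$-null for almost every $s$. The null sets, and hence the finite essential infima of the coordinates, do not depend on $d$. Coordinate by coordinate, $c_d$ is therefore the essential infimum of $Y$ for type $d$ minus that for type $0$. $\square$

In Lemmas A.2–A.4, we assume that $K$ is the ordinary smooth kernel. For $n\in\mathbb Z^J$, put $B^n\equiv B_1^{n_1}\cdots B_J^{n_J}$. This operator is a bijection of the space of continuous functions, and $B^nv$ equals $v(\cdot+n\cdot\theta)$ times a positive function that does not depend on $v$. The same holds for $\tilde B^n$ with $\tilde\theta$. By Assumption 3.1(i), $B^n$ is also a bijection of $\mathcal D$.

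**Lemma A.2** *There is a linear map $R:\mathcal D\to C_b$ such that, for all $a\in C_b$, $v\in\mathcal D$, $n\in\mathbb Z^J$ and all $d,i,j$,*

$$\int (Fa)(B_dv)f_0\,dt=\int(\tilde Fa)(\tilde B_dRv)\tilde f_0\,dt, \tag{5}$$

$$RB^nv=\tilde B^nRv, \tag{6}$$

$$R\big[\kappa_{ij}(\cdot+n\cdot\theta)\,v\big]=\tilde\kappa_{ij}(\cdot+n\cdot\tilde\theta)\,Rv. \tag{7}$$

**Proof of Lemma A.2** By (2) and Lemma A.1,

$$\int (Fa)(B_dKb)f_0\,dt=\int(\tilde Fa)(\tilde B_d\tilde Kb)\tilde f_0\,dt\qquad\text{for all }a,b\in C_b. \tag{8}$$

If $Kb=0$, then (8) with $d=0$ and completeness of $\tilde F$ give $\tilde Kb=0$ almost everywhere, and hence everywhere by continuity. We may therefore define $Rv\equiv\tilde Kb$ for any $b\in C_b$ with $Kb=v$. This map is linear, and (5) follows from (8).

Apply (5) once to $v$ with type $d$, and once to $B_dv\in\mathcal D$ with type $0$. The left sides agree, so

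$$\int(\tilde Fa)\,\big(\tilde B_dRv-RB_dv\big)\,\tilde f_0\,dt=0\qquad\text{for all }a\in C_b.$$

The function multiplying $\tilde Fa$ is continuous. It is also integrable, because $(\tilde B_dRv)\tilde f_0$ is a translate of $(Rv)\tilde f_d$. By completeness it vanishes, so $RB_d=\tilde B_dR$ on $\mathcal D$.

Applying this to $B_d^{-1}v$ gives $RB_d^{-1}=\tilde B_d^{-1}R$. Thus $R$ intertwines every product of the $B_d^{\pm1}$ with the corresponding product of the $\tilde B_d^{\pm1}$, which proves (6). By (3), the product $B^n(B_iB_jB_i^{-1}B_j^{-1})(B^n)^{-1}$ is multiplication by $\kappa_{ij}(\cdot+n\cdot\theta)$, and likewise in $\tilde{\mathcal S}$. This proves (7). $\square$

Define

$$O\equiv\{t:(Rv)(t)\neq0\text{ for some }v\in\mathcal D\}.$$

This set is open. It is nonempty by (5) with $a=1$, $d=0$ and a nonzero $v\ge0$.

**Lemma A.3** *There are continuous functions $\psi:O\to\mathbb R$ and $r:O\to\mathbb R\setminus\{0\}$ such that*

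$$(Rv)(t)=r(t)\,v(\psi(t))\qquad\text{for all }t\in O,\ v\in\mathcal D. \tag{9}$$

*The set $O$ is invariant under translation by $\tilde\Gamma$. For all $t\in O$, $n\in\mathbb Z^J$ and all $i,j$,*

$$\kappa_{ij}(\psi(t)+n\cdot\theta)=\tilde\kappa_{ij}(t+n\cdot\tilde\theta), \tag{10}$$

$$\psi(t+n\cdot\tilde\theta)=\psi(t)+n\cdot\theta. \tag{11}$$

**Proof of Lemma A.3** Fix $t\in O$, and let $u(v)\equiv(Rv)(t)$, a nonzero linear functional on $\mathcal D$. Let $\mathcal G$ be the family of smooth functions

$$s\mapsto\kappa_{ij}(s+n\cdot\theta)-\tilde\kappa_{ij}(t+n\cdot\tilde\theta),$$

indexed by $i,j,n$. By (7), $u(\varphi v)=0$ for all $\varphi\in\mathcal G$ and $v\in\mathcal D$. By Assumption 3.2(i), the set $Z$ of common zeros of $\mathcal G$ has at most one point.

Suppose that the support of $v$ misses $Z$. By compactness, there are $\varphi_1,\dots,\varphi_k\in\mathcal G$ with $\sigma\equiv\sum_l\varphi_l^2>0$ on that support. Then $v=\sum_l\varphi_l\cdot(\varphi_lv/\sigma)$ with each $\varphi_lv/\sigma\in\mathcal D$, so $u(v)=0$. Since $u\neq0$, the set $Z$ is not empty. Call its only point $z$ and define $\psi(t)\equiv z$. This gives (10).

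By Assumption 3.2(ii), some $\varphi\in\mathcal G$ has $\varphi'(z)\neq0$. Choose $\chi\in\mathcal D$ equal to one near $z$, with support in an open interval on which $z$ is the only zero of $\varphi$. Every $v\in\mathcal D$ can be written as

$$v=v(z)\,\chi+\varphi\cdot\frac{\chi\,(v-v(z))}{\varphi}+(1-\chi)\,v.$$

The quotient belongs to $\mathcal D$ because $z$ is a simple zero of $\varphi$. The support of the last term misses $Z$. Hence $u(v)=u(\chi)v(z)$, which is (9) with $r(t)\equiv u(\chi)\ne0$.

For continuity, fix $t_0\in O$ and a neighborhood $N$ of $\psi(t_0)$. Take $v\in\mathcal D$ supported in $N$ and equal to one near $\psi(t_0)$. The continuous function $Rv$ is nonzero near $t_0$, so (9) gives $\psi(t)\in N$ for $t$ near $t_0$. Thus $\psi$ is continuous. It follows that $r=Rv$ near $t_0$, so $r$ is continuous too.

Finally, (6) says that $(RB^nv)(t)$ is a fixed positive multiple of $(Rv)(t+n\cdot\tilde\theta)$. As $B^n$ is a bijection of $\mathcal D$, we have $t\in O$ if and only if $t+n\cdot\tilde\theta\in O$. For such $t$, (9) shows that $v(\psi(t)+n\cdot\theta)$ is a fixed nonzero multiple of $v(\psi(t+n\cdot\tilde\theta))$ for all $v\in\mathcal D$. The two arguments must coincide, which is (11). $\square$

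**Lemma A.4** *If $\psi$ is injective on $O$, then $O=\mathbb R$ and $\tilde{\mathcal S}$ is a relabeling of $\mathcal S$ by $\psi$.*

**Proof of Lemma A.4** We first show that $r=1$. If $I$ is a bounded interval and $v\in\mathcal D$ equals one on $I$, then $r=Rv$ on $\psi^{-1}(I)$, so $r$ is bounded there. Equation (5) with $a=1$ and $d=0$ therefore gives

$$\int_{\psi^{-1}(A)}r\tilde f_0\,dt=\int_Af_0\,dt$$

for every bounded Borel set $A$. By injectivity, every compact interval in $O$ has the form $\psi^{-1}(A)$ with $A$ compact. Hence $r\ge0$, and monotone convergence gives $\int_Or\tilde f_0\,dt=1$.

Every $v\in C_b$ is a bounded pointwise limit of elements of $\mathcal D$. By dominated convergence, (5) with $d=0$ extends to

$$\int(Fa)\,v\,f_0\,dt=\int_O(\tilde Fa)\,(v\circ\psi)\,r\tilde f_0\,dt\qquad\text{for all }a,v\in C_b. \tag{12}$$

Put $v=Kb$ and compare with (8). Completeness of $\tilde F$ yields

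$$\tilde Kb=1_O\,r\,(Kb)\circ\psi\quad\text{almost everywhere}.$$

Taking $b=1$ and using continuity, we get $r=1$ on $O$. Consequently $\tilde Kb=(Kb)\circ\psi$ on $O$ for all $b\in C_b$.

Next we show that $O=\mathbb R$. Choose $d$ with $\theta_d\ne0$. By (11), $\tilde\theta_d\neq0$. If $O\ne\mathbb R$, invariance under $\tilde\theta_d\mathbb Z$ implies that $O$ has a bounded component $I$, which is disjoint from $I+\tilde\theta_d$. By injectivity and (11), the intervals $\psi(I)$ and $\psi(I)+\theta_d$ are disjoint, so $\psi(I)$ is bounded. Take $v\in\mathcal D$ equal to one on $\psi(I)$. Then $Rv=1$ on $I$, and by continuity also at its endpoints. The endpoints would then belong to $O$, which is impossible.

So $\psi$ is a continuous injection defined on $\mathbb R$. It is onto by (11), and is therefore a homeomorphism. Equation (5) with $a=1$ now reads $\int vf_d\,dt=\int(v\circ\psi)\tilde f_d\,dt$, so $\psi$ carries $\tilde f_d$ to $f_d$. Changing variables on the left side of (12) gives

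$$\int\big((Fa)\circ\psi-\tilde Fa\big)\,(v\circ\psi)\,\tilde f_0\,dt=0\qquad\text{for all }v\in C_b.$$

Hence $\tilde Fa=(Fa)\circ\psi$, and all the conditions of Definition 2.1 hold. $\square$

**Proof of Theorem 3.1** Lemma A.1 gives $\tilde c=c$. Suppose first that $K$ is ordinary smooth.

(i) By (11), the rule $n\cdot\tilde\theta\mapsto n\cdot\theta$ is a well-defined homomorphism from $\tilde\Gamma$ onto $\Gamma\neq\{0\}$. If $\tilde\Gamma$ is cyclic, this homomorphism is multiplication by a constant $\lambda\ne0$.

Otherwise $\tilde\Gamma$ is dense. The nonempty, open and $\tilde\Gamma$-invariant set $O$ is then all of $\mathbb R$. The continuous function $\psi-\psi(0)$ is additive on a dense subgroup, so it is linear, with some slope $\lambda\neq0$. In both cases $\theta=\lambda\tilde\theta$.

(ii) If $\Gamma$ is dense, so is $\tilde\Gamma$ by (i). We have just seen that $\psi$ is then affine and nonconstant, and Lemma A.4 applies.

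(iii) If $\psi(t)=\psi(t')$, then (10) gives $\tilde\kappa_{ij}(t+g)=\tilde\kappa_{ij}(t'+g)$ for all $i,j$ and $g\in\tilde\Gamma$. Assumption 3.2(i) for $\tilde{\mathcal S}$ gives $t=t'$, and Lemma A.4 applies again. The monotone functions $\psi(t)-\psi(0)$ and $\lambda t$ agree on $\tilde\Gamma$, and their values at consecutive points of $\tilde\Gamma$ differ by $q$. This proves the bound.

For the converse, put $\tilde T=\psi^{-1}(T)$ and $\tilde\theta=\theta$, and define the kernels as in Definition 2.1. Then $\tilde f_d=(f_d\circ\psi)\psi'$. Since $\psi'$ has period $q$, the Jacobians cancel in (4) and $\tilde\kappa_{ij}=\kappa_{ij}\circ\psi$. Assumptions 2.1–2.3, 3.1 and 3.2 carry over by a change of variables.

It remains to treat the case in which $F$ is the ordinary smooth kernel. By Lemma A.1, $Y-c_D$ is the same observed variable in both structures. Regard it as the report, $W$ as the outcome, and $T-\theta_D$ as the latent variable. This gives a representation of the form (2), with $F$ and $K$ interchanged, log scales $-\theta$, and densities $f_d(\cdot+\theta_d)$. The functions (4) become $1/\kappa_{ij}(\cdot-\theta_i-\theta_j)$, so each part of Assumption 3.2 is unaffected.

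Lemmas A.2–A.4 use neither the dimensions nor the boundedness of the observed variables, so the argument above applies to the interchanged structures. Because $\psi(t+\tilde\theta_d)=\psi(t)+\theta_d$, a relabeling of the interchanged structures by $\psi$ is also a relabeling of the original ones by $\psi$. $\square$

**Proof of Corollary 3.1** In each case, Theorem 3.1 shows that an observationally equivalent member of the class is a relabeling by some $\psi$. In case (i),

$$t=M[\tilde K(\cdot\mid t)]=M[K(\cdot\mid\psi(t))]=\psi(t).$$

In case (ii), $\psi$ is affine and fixes the two known means, so it is the identity. $\square$

**Proof of Proposition 3.1** Put $\mu_0=0$ and $\mu_d=2\tilde\theta_d-\theta_d$. Let $N_1,N_2,N_3$ be standard normal and $\varepsilon$ standard Laplace, mutually independent and independent of $D$. Define

$$T=\mu_D+N_1,\qquad Y=\Phi(T-\theta_D+N_2+N_3),\qquad W=T+\varepsilon.$$

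With $\tilde T\equiv\mu_D+(N_1+N_2)/2$, the same observed variables satisfy

$$Y=\Phi\big(2(\tilde T-\tilde\theta_D)+N_3\big),\qquad W=\tilde T+\tfrac12(N_1-N_2)+\varepsilon.$$

Since $N_1-N_2$ is independent of $N_1+N_2$, both representations satisfy Assumptions 2.1 and 2.2 with $c=0$, and both reporting errors are classical and symmetric. Assumption 2.3 holds because all the noise terms have nonvanishing characteristic functions. The Laplace kernel is ordinary smooth, with $b=v-v''$. $\square$

**Proof of Theorem 4.1** Take two models with the same distribution of $(Y,W,X,D)$, the first being the true one. By Theorem 3.1(ii), an affine change of $T$ in the second makes their structures equal, and this change preserves Assumption 4.1. Within the classes of Corollary 3.1, the structures are equal with no change.

For a bounded measurable $\varphi$, let $g_\varphi(t)\equiv E[\varphi(Y,X,D)\mid T=t]\,f_T(t)$, where $f_T$ is the marginal density of $T$. Assumption 4.1(i) gives

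$$E[\varphi(Y,X,D)\,b(W)]=\int(Kb)\,g_\varphi\,dt\qquad\text{for all }b\in C_b.$$

By completeness of $K$, the two models have the same $g_\varphi$ for every $\varphi$. They therefore have the same distribution of $(Y,X,D,T)$. Subtracting their moment restrictions for type $0$ and using Assumption 4.1(iii) gives $\tilde h=h$ almost everywhere. The restrictions for the other types then give $\tilde\gamma=\gamma$. $\square$

**Proof of Theorem 5.1** For bounded Lipschitz $a$ and $b$, the expectation

$$E[a(Y)b(W)\mid D=d]=\int \big[Fa(\cdot+c_d)\big](t-\theta_d)\,(Kb)(t)\,f_d(t)\,dt$$

is continuous in the structure, by dominated convergence. Such products determine weak convergence, so $\mathcal S'\mapsto P_d^{\mathcal S'}$ is weakly continuous.

Almost surely, $\hat P_d\to P_d^{\mathcal S}$ weakly for every $d$. On this event, the criterion tends to zero at $\mathcal S_n$, and hence at $\hat{\mathcal S}_n$. Every subsequence of $\hat{\mathcal S}_n$ has a further subsequence converging to some $\tilde{\mathcal S}\in\mathcal B$, and this limit is observationally equivalent to $\mathcal S$.

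Theorem 3.1(i) and $\tilde\theta_1=\theta_1=1$ give $(\tilde\theta,\tilde c)=(\theta,c)$. If $\Gamma$ is dense, $\tilde{\mathcal S}$ is a relabeling by an affine map with slope one. This map fixes the median of $f_0$, so it is the identity. $\square$

## References

Abbring, J. H., and G. Ridder (2015): "Regular Variation and the Identification of Generalized Accelerated Failure-Time Models," *Econometric Theory*, 31, 1229–1248.

Ben-Moshe, D., X. D'Haultfœuille, and A. Lewbel (2017): "Identification of Additive and Polynomial Models of Mismeasured Regressors without Instruments," *Journal of Econometrics*, 200, 207–222.

Blackorby, C., and D. Donaldson (1993): "Adult-Equivalence Scales and the Economic Implementation of Interpersonal Comparisons of Well-Being," *Social Choice and Welfare*, 10, 335–361.

Blundell, R., X. Chen, and D. Kristensen (2007): "Semi-Nonparametric IV Estimation of Shape-Invariant Engel Curves," *Econometrica*, 75, 1613–1669.

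Blundell, R., A. Duncan, and K. Pendakur (1998): "Semiparametric Estimation and Consumer Demand," *Journal of Applied Econometrics*, 13, 435–461.

Carroll, R. J., X. Chen, and Y. Hu (2010): "Identification and Estimation of Nonlinear Models Using Two Samples with Nonclassical Measurement Errors," *Journal of Nonparametric Statistics*, 22, 379–399.

Chen, X., Y. Hu, and A. Lewbel (2009): "Nonparametric Identification and Estimation of Nonclassical Errors-in-Variables Models without Additional Information," *Statistica Sinica*, 19, 949–968.

D'Haultfœuille, X., and P. Février (2015): "Identification of Nonseparable Triangular Models with Discrete Instruments," *Econometrica*, 83, 1199–1210.

DiTraglia, F. J., and C. García-Jimeno (2019): "Identifying the Effect of a Mis-classified, Binary, Endogenous Regressor," *Journal of Econometrics*, 209, 376–390.

Evdokimov, K. S., and A. Zeleneev (2024): "Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables," arXiv:2403.11309.

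Hu, Y., and S. M. Schennach (2008): "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

Hu, Y., and M. Shum (2012): "Nonparametric Identification of Dynamic Models with Unobserved State Variables," *Journal of Econometrics*, 171, 32–44.

Lewbel, A. (1989): "Household Equivalence Scales and Welfare Comparisons," *Journal of Public Economics*, 39, 377–391.

Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018): "Identifying Causal Effects with Proxy Variables of an Unmeasured Confounder," *Biometrika*, 105, 987–993.

Newey, W. K., and J. L. Powell (2003): "Instrumental Variable Estimation of Nonparametric Models," *Econometrica*, 71, 1565–1578.

Pendakur, K. (1999): "Semiparametric Estimates and Tests of Base-Independent Equivalence Scales," *Journal of Econometrics*, 88, 1–40.

Reiersøl, O. (1950): "Identifiability of a Linear Relation between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

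Ridder, G. (1990): "The Non-Parametric Identification of Generalized Accelerated Failure-Time Models," *Review of Economic Studies*, 57, 167–181.

Schennach, S. M., and Y. Hu (2013): "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

Song, S. (2011): "Semiparametric Estimation of Models with Conditional Moment Restrictions in the Presence of Nonclassical Measurement Errors," working paper, University of Wisconsin-Milwaukee. A later version appeared in *Journal of Econometrics*, 185 (2015), 95–109.
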